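# Achievable Error-versus-SNR Curves of Sparse Arrays in Single-Source Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the angular error of low-rank Toeplitz completion can depend on the signal-to-noise ratio (SNR) when the array geometry is fixed in advance. The setting is one snapshot of one positive source in bounded noise, observed by a $P$-sensor linear array of unrestricted aperture on the half-wavelength grid. We determine all optimal worst-case error curves up to an absolute constant factor per sensor. To that accuracy, no geometry does better than splitting the sensors into blocks, each of which is tuned to one SNR, contributes nothing below it, and gains nothing more above it. Consequently, if the per-sensor SNR is only known to lie between $x$ and $\lambda x$ dB, the largest fraction of the optimal error exponent that one array can retain throughout tends to $1/(1+\ln\lambda)$ as $P,x\to\infty$. The same limit holds for the root-mean-square error of the best estimator in Gaussian noise.

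## 1. Introduction

Spreading the sensors of an array narrows its main lobe, but also creates side lobes that cause gross errors below a threshold SNR [2, 3]. Rajamäki, Hücümenoğlu, Sarangi and Pal [1] showed that this trade-off governs array interpolation by matrix completion. For a single positive source at SNR $\rho\ge 25/P$, they bounded the angular error by $1.2/P$ for the uniform linear array and by $8/P^2$ for the nested array. They also turned the beampattern of any given array into a bound on its whole error-versus-SNR curve. This leaves open how good such a curve can be.

For one known SNR and unrestricted aperture, the answer is essentially classical. Random arrays have low side lobes at very large apertures [4]. Geometric arrays $\{0,1,Q,Q^2,\dots\}$ correspond to the shift-map analog codes of [5], which attain the optimal error exponent when $Q$ is tuned to the SNR [5, 6].

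A physical array, however, is built once and used at many SNRs. Known limits for general modulation schemes concern either a fixed smooth map as the SNR tends to infinity [7], or codes that are exactly optimal at one SNR [8]. They do not determine what is possible over a given SNR range. Indeed, a single discontinuous map attains the optimal exponent at all high SNRs [6, Thm. 6].

We show that arrays cannot do this, and we determine what they can do instead. Up to a factor $C^P$, with $C$ an absolute constant, the optimal curves in the model of [1] are

$$\rho\mapsto\rho^{-1/2}\prod_{l:\,\rho_l\le\rho}(P_l\rho_l)^{-P_l/2},\qquad \sum_l P_l\le P-2,$$

where $P_l$ sensors are assigned to the threshold $\rho_l$ (Theorem 1). The lower bound holds for every geometry and every estimator. We also prove a lower bound of the same type, with explicit constants, for Gaussian noise (Theorem 2). These results give the exact high-SNR price of not knowing the SNR, for large $P$ in both noise models and for each fixed $P$ in bounded noise (Theorem 3).

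The proof of Theorem 1 represents side lobes by a projection of the integer lattice, as in [5, 9]. Those works use the shortest vector of this lattice, which gives one threshold. We use its canonical filtration [10] to obtain all thresholds at once. A covering radius bound from [11, 12] makes the constant independent of $P$.

*Notation:* For $x$ in $\mathbb R$ or $\mathbb T=\mathbb R/\mathbb Z$, $|x|_{\mathbb T}$ is the distance to the nearest integer. We write $x_+=\max(x,0)$. The determinant $\det M$ and covering radius $\mu(M)$ of a lattice $M$ are taken within its span, with $\det\{0\}=1$ and $\mu(\{0\})=0$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in bits.

## 2. Signal model

We use the model of [1]. An array is a set $\mathbb D$ of $P\ge2$ nonnegative integers containing $0$, which are the sensor positions in half wavelengths. It observes

$$\mathbf y=\alpha\,\mathbf a_{\mathbb D}(\theta)+\mathbf n,\qquad \mathbf a_{\mathbb D}(\theta)=(e^{j\pi d\sin\theta})_{d\in\mathbb D},$$

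where $\alpha>0$ and $\|\mathbf n\|_2\le\epsilon$. The SNR is $\rho=(\alpha/\epsilon)^2$, so $P\rho$ is the per-sensor SNR.

Let $N>\max\mathbb D$, and let $\mathcal T(\mathbf t)$ be the Hermitian Toeplitz matrix with first column $\mathbf t$. The array is interpolated by solving

$$\min_{\mathbf t\in\mathbb C^N}\ \operatorname{rank}\mathcal T(\mathbf t)\quad\text{s.t.}\quad\|\mathbf y-\mathbf t_{\mathbb D}\|_2\le\epsilon,\ \ \mathcal T(\mathbf t)\succeq0.\tag{P1}$$

If $\rho>4/P$, the minimum rank is one. The minimizers are then exactly the feasible vectors $\hat\alpha\mathbf a(\hat\theta)$ with $\hat\alpha>0$, where $\mathbf a$ is the steering vector of $\{0,\dots,N-1\}$ [1, Prop. 1]. The angular error is the wrap-around distance

$$\Delta=\min_{k\in\mathbb Z}|\sin\hat\theta-\sin\theta+2k|.$$

Let $\Delta_{\mathbb D}(\rho)$ be its supremum over $\theta$, $\mathbf n$ and the minimizers of (P1). Our question is: *which curves $\rho\mapsto\Delta_{\mathbb D}(\rho)$ can a single $P$-sensor array achieve?*

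## 3. Side lobes and angular error

Define

$$\nu(x)=\Big(\sum_{d\in\mathbb D}|dx|_{\mathbb T}^2\Big)^{1/2},\qquad b(r)=\max\{|x|_{\mathbb T}:\nu(x)\le r\}.$$

The unweighted beamformer $H_{\mathbb D}(\omega)=\sum_d e^{j\pi d\omega}$ satisfies

$$8\nu(x)^2\le P-\operatorname{Re}H_{\mathbb D}(2x)\le2\pi^2\nu(x)^2.$$

Thus $b(r)$ locates the farthest lobe whose height is within about $r^2$ of the peak.

**Proposition 1.** *For $\rho>4/P$,*

$$2\,b\big(1/(\pi\sqrt\rho)\big)\le\Delta_{\mathbb D}(\rho)\le2\,b\big(1/\sqrt\rho\big).$$

*Moreover, every estimator has worst-case error at least $b(1/(\pi\sqrt\rho))$.*

*Proof.* Put $x=(\sin\hat\theta-\sin\theta)/2$, so that $\Delta=2|x|_{\mathbb T}$. For $t\ge0$ we have $|1-te^{j2\pi u}|\ge2|u|_{\mathbb T}$. Hence every minimizer satisfies

$$2\alpha\nu(x)\le\|\alpha\mathbf a_{\mathbb D}(\theta)-\hat\alpha\mathbf a_{\mathbb D}(\hat\theta)\|_2\le2\epsilon,$$

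which gives the upper bound.

Conversely, suppose $\nu(x)\le1/(\pi\sqrt\rho)$. The midpoint of $\alpha\mathbf a_{\mathbb D}(\theta)$ and $\alpha\mathbf a_{\mathbb D}(\hat\theta)$ is within $\pi\alpha\nu(x)\le\epsilon$ of both. It is therefore a possible observation for both angles, and both angles give minimizers of (P1). This proves the two lower bounds. ∎

### 3.1. Lobes that cannot be avoided

Let $\mathbf d\in\mathbb Z^{P-1}$ list the nonzero positions, and suppose their greatest common divisor is $1$. The orthogonal projection $\Lambda$ of $\mathbb Z^{P-1}$ onto $\mathbf d^\perp$ is a lattice of rank $P-2$ and determinant $1/\|\mathbf d\|_2$. The next lemma shows that the part of $\Lambda$ that is finer than the noise contributes nothing to the accuracy.

**Lemma 1.** *If a sublattice $M\subseteq\Lambda$ has $\mu(M)\le r/8$, then*

$$b(r)\ge\min\Big(\frac14,\ \frac r{17}\cdot\frac{\det\Lambda}{\det M}\Big).$$

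*Proof.* Write $b=b(r)$ and assume $b<1/4$. Since $\nu(x)\le\|\mathbf d\|_2|x|$, we have

$$b\ge r/\|\mathbf d\|_2.\tag{1}$$

This settles the case $M=\{0\}$, so assume $M\neq\{0\}$.

For $\mathbf v\in\Lambda$ there is a real $x$, unique modulo $1$, with $\mathbf v+x\mathbf d\in\mathbb Z^{P-1}$. Call it $\phi(\mathbf v)$. Then $\phi:\Lambda\to\mathbb T$ is a homomorphism and $\nu(\phi(\mathbf v))\le\|\mathbf v\|_2$. Hence

$$\|\mathbf v\|_2\le r\implies|\phi(\mathbf v)|_{\mathbb T}\le b.\tag{2}$$

We first lift $\phi$ to a linear functional on $V=\operatorname{span}M$. Consider the continuous function

$$G(\mathbf u)=\sum_{\mathbf v\in M}\big(r/4-\|\mathbf u-\mathbf v\|_2\big)_+\,e^{j2\pi\phi(\mathbf v)},\qquad\mathbf u\in V.$$

At each $\mathbf u$ some weight is positive, and any two contributing lattice points differ by less than $r/2$. By (2), all nonzero terms lie within angle $2\pi b<\pi/2$ of one of them. So $G$ never vanishes, and $G=|G|e^{j2\pi\Phi}$ for a continuous $\Phi:V\to\mathbb R$.

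For $\mathbf v\in M$ we have $G(\mathbf u+\mathbf v)=e^{j2\pi\phi(\mathbf v)}G(\mathbf u)$. Therefore $\beta(\mathbf v)=\Phi(\mathbf u+\mathbf v)-\Phi(\mathbf u)$ equals $\phi(\mathbf v)$ modulo $1$ and, by continuity, does not depend on $\mathbf u$. It follows that $\beta$ is additive on $M$, so it extends to a linear functional on $V$.

Next we bound its norm. Let $\mathbf v\in M$ with $\|\mathbf v\|_2\le r/2$. Only lattice points of norm at most $r$ contribute to $G$ on the segment from $0$ to $\mathbf v$. By (2), $G$ stays in the sector $|\arg G|\le2\pi b$ there, so $|\beta(\mathbf v)|\le2b$.

Take a unit vector $\mathbf u\in V$ with $\beta(\mathbf u)=\|\beta\|$, and take $\mathbf v\in M$ within $r/8$ of $r\mathbf u/4$. Then $\|\mathbf v\|_2\le r/2$ and $\beta(\mathbf v)\ge\|\beta\|r/8$. Hence $\|\beta\|\le16b/r$.

Finally, the map $\mathbf v\mapsto\mathbf v+\beta(\mathbf v)\mathbf d$ sends a basis of $M$ to independent integer vectors. Their Gram determinant is a positive integer, and it equals $(\det M)^2(1+\|\beta\|^2\|\mathbf d\|_2^2)$. Using (1),

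$$1\le\det M\,\big(1+\|\beta\|\|\mathbf d\|_2\big)\le\det M\cdot\frac{17\,b\,\|\mathbf d\|_2}{r}.$$

Since $\det\Lambda=1/\|\mathbf d\|_2$, the lemma follows. ∎

### 3.2. Adding a block of sensors

For $r>0$ and an integer $A\ge1$, call an array *$(r,A)$-good* if $\max\mathbb D\le2A$ and

$$\nu(x)\le r\implies|x|_{\mathbb T}\le\nu(x)/A.$$

This property persists when $r$ decreases. The array $\{0,1\}$ is $(r,1)$-good for every $r$.

**Lemma 2.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $p\ge1$, an $(r,A)$-good array can be made $(r,B)$-good, with $B\ge A(c\sqrt p/r)^p$, by adding at most $p$ sensors.*

*Proof.* Let $p_0\ge3$ be an absolute constant chosen below. Put $c=\min(1/1200,\,1/(8\sqrt{p_0}))$ and $\tau=r/\sqrt p$. If $\tau\ge c$, we add nothing. So assume $\tau<c$.

<u>Small blocks ($p<p_0$).</u> We use the geometric step of [5]. Let $Q\ge3$ be an integer with $Qr\le1/2$, and add a sensor at $QA$. If the enlarged array has $\nu(x)\le r$, then $|x|_{\mathbb T}\le r/A$, so $|QAx|_{\mathbb T}=QA|x|_{\mathbb T}$. The enlarged array is therefore $(r,QA)$-good.

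Here $r<1/8$, so we may take $Q=\lfloor1/(2r)\rfloor\ge1/(4r)\ge c\sqrt p/r$. Repeating the step $p$ times proves the claim.

<u>Large blocks ($p\ge p_0$).</u> Let $B=\lceil A(60\tau)^{-p}\rceil$. Since $\tau<1/1200$ and $p\ge3$,

$$\max(20^pA,\ A/\tau)\le B\le2A(60\tau)^{-p}.\tag{3}$$

Draw new positions $f_1,\dots,f_p$ independently and uniformly from $\{B+1,\dots,2B\}$. They exceed the old positions, and they are distinct except with probability at most $p^220^{-p}$. Define

$$\nu'(x)=\Big(\sum_i|f_ix|_{\mathbb T}^2\Big)^{1/2},\qquad I=\Big[\frac1{4B},\ \min\Big(\frac12,\frac rA\Big)\Big].$$

By (3), the length of $I$ is at least $3/(4B)$.

It suffices to find distinct positions with $\nu'>r$ on $I$. Indeed, suppose the enlarged array then has $\nu(x)\le r$. The old sensors give $|x|_{\mathbb T}\le r/A$, and the new ones force $|x|_{\mathbb T}<1/(4B)$. In that range $\nu'(x)\ge B|x|_{\mathbb T}$.

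Put $\delta=20\tau$ and $K(u)=\exp(-\delta^{-2}\sin^2\pi u)$. Then

$$e^{-\pi^2|u|_{\mathbb T}^2/\delta^2}\le K(u)\le e^{-4|u|_{\mathbb T}^2/\delta^2}.\tag{4}$$

Since $K$ is proportional to $\exp(\frac12\delta^{-2}\cos2\pi u)$, its Fourier coefficients $\hat K_k$ are nonnegative. They sum to $1$, and $\hat K_0\le\delta$ by (4).

Let $\psi(x)=\mathbb E\,K(f_1x)$. For $k\neq0$, the function $x\mapsto\mathbb E\,e^{j2\pi kf_1x}$ has $L^2(\mathbb T)$ norm $B^{-1/2}$. The triangle inequality gives

$$\int_{\mathbb T}(\psi-\hat K_0)^2\le1/B.\tag{5}$$

We also need a pointwise bound for $x\in I$. The $B$ points $fx$, with $B<f\le2B$, have spacing $x$ and at most $Bx+2$ different nearest integers. Comparing a unimodal sum with its integral in (4), the points belonging to one integer contribute at most $1+\delta/x$ to $B\psi(x)$. Hence

$$\psi(x)\le\frac{(Bx+2)(1+\delta/x)}B\le x+9\delta+\frac2B\le x+200\tau\le\min\Big(\frac23,\,201r\Big).\tag{6}$$

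Wherever $\psi>2\delta$, we have $\psi\le2(\psi-\hat K_0)$. So (5) and (6) yield

$$\int_I\psi^p\le\frac rA(40\tau)^p+201r\Big(\frac23\Big)^{p-3}\frac4B.\tag{7}$$

Suppose $\nu'\le r$ somewhere on $I$. Since $\nu'$ is $2B\sqrt p$-Lipschitz, $\nu'\le2r$ on a subinterval of $I$ of length $\tau/(2B)$. On that subinterval, (4) gives

$$\prod_iK(f_ix)\ge e^{-4\pi^2r^2/\delta^2}\ge e^{-p/10}.$$

The expectation of $\int_I\prod_iK(f_ix)\,dx$ is $\int_I\psi^p$. By Markov's inequality, (3) and (7), the event in question has probability at most

$$\frac{2B}\tau e^{p/10}\int_I\psi^p\le\sqrt p\,e^{p/10}\Big[4\Big(\frac23\Big)^p+1608\Big(\frac23\Big)^{p-3}\Big].$$

Since $\frac23e^{1/10}<1$, we can choose $p_0$ so that this bound plus $p^220^{-p}$ is below $1$ for all $p\ge p_0$. ∎

## 4. Analytical bounds on angular error at all SNRs

### 4.1. Bounded noise

An *allocation* $\mathcal A$ is a finite, possibly empty, list of pairs $(P_l,\rho_l)$. The block sizes $P_l$ are positive integers with $\sum_lP_l\le P-2$, and the thresholds satisfy $\rho_l\ge1/P_l$. Its curve is

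$$F_{\mathcal A}(\rho)=\rho^{-1/2}\prod_{l:\,\rho_l\le\rho}(P_l\rho_l)^{-P_l/2}.$$

**Theorem 1.** *There is an absolute constant $C>1$ such that the following hold for every $P\ge2$.*

*(i) For every $P$-sensor array $\mathbb D$ there is an allocation $\mathcal A$ with*

$$\Delta_{\mathbb D}(\rho)\ge C^{-P}F_{\mathcal A}(\rho)\quad\text{for all }\rho>4/P.$$

*The same bound holds for the worst-case error of any estimator.*

*(ii) For every allocation $\mathcal A$ there is a $P$-sensor array $\mathbb D$ with*

$$\Delta_{\mathbb D}(\rho)\le C^{P}F_{\mathcal A}(\rho)\quad\text{for all }\rho>4/P.$$

The proof uses two published results. A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$.

- **Canonical filtration** ([10], [11, Sec. 2]). Every lattice has a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_t=\Lambda$ with the following property. The projection of $\Lambda_i$ orthogonal to $\Lambda_{i-1}$ is $\delta_i$ times a stable lattice of some rank $k_i$, and $0<\delta_1<\dots<\delta_t$.
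- **Covering radius.** Every stable lattice of rank $k$ has covering radius at most $C_0\sqrt k$, where $C_0\ge1$ is absolute. Regev and Stephens-Davidowitz [11, Sec. 6] derived this from Bourgain's slicing conjecture, which Klartag and Lehec have since proved [12, Thm. 1.2].

*Proof.* <u>Lower bound.</u> Note that $F_{\mathcal A}(\rho)\le\rho^{-1/2}<\sqrt P/2$. Hence an error of at least $1/4$ satisfies (i) for any allocation, once $C$ is large enough. If the positions have a common divisor $q>1$, then $\nu(\lfloor q/2\rfloor/q)=0$, so $b(r)\ge1/3$ for all $r$. We may therefore assume that their greatest common divisor is $1$.

Take the canonical filtration of the lattice $\Lambda$ of Section 3.1. Determinants multiply along the filtration, and successive rounding in the orthogonal pieces bounds the covering radius:

$$\det\Lambda_i=\prod_{h\le i}\delta_h^{k_h},\qquad\mu(\Lambda_i)^2\le C_0^2\sum_{h\le i}k_h\delta_h^2.\tag{8}$$

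For $l\in\mathbb Z$, set

$$P_l=\sum_{i:\ 2^{-l-1}<\delta_i\le2^{-l}}k_i,\qquad\tilde P_l=\sum_{h\ge l}4^{l-h}P_h.$$

Then $\sum_lP_l=P-2$ and $\sum_l\tilde P_l=\frac43(P-2)$. For each $l$ with $P_l>0$, define

$$\rho_l=\frac{4^l}{C_1\tilde P_l},\qquad C_1=(8\pi C_0)^2.$$

These thresholds increase with $l$ and depend only on $\mathbb D$.

Fix $\rho$ and put $r=1/(\pi\sqrt\rho)$. Let $l_*$ be the least index with $\rho_{l_*}>\rho$, and let $M$ be the largest $\Lambda_i$ with $\delta_i\le2^{-l_*}$. If there is no such index, let $M=\{0\}$. In the first case (8) gives

$$\mu(M)^2\le C_0^24^{-l_*}\tilde P_{l_*}=\frac{C_0^2}{C_1\rho_{l_*}}\le(r/8)^2,$$

so Lemma 1 applies in both cases. By (8) and the inequality $(\tilde P_l/P_l)^{P_l}\le e^{\tilde P_l}$,

$$\frac{\det M}{\det\Lambda}\le\prod_{\rho_l\le\rho}2^{(l+1)P_l}=\prod_{\rho_l\le\rho}(4C_1\tilde P_l\rho_l)^{P_l/2}\le(4C_1)^{P/2}e^{2P/3}\prod_{\rho_l\le\rho}(P_l\rho_l)^{P_l/2}.$$

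Discard the pairs with $P_l\rho_l<1$. This can only increase the last product, and it leaves an allocation. Lemma 1 and Proposition 1 now give (i).

<u>Construction.</u> Order the blocks by increasing threshold. Starting from $\{0,1\}$, apply Lemma 2 to each block in turn, with $p=P_l$ and $r=\rho_l^{-1/2}$. This is permitted because $r$ never increases. After block $l$, the array is $(\rho_l^{-1/2},A_l)$-good with

$$A_l\ge c^P\prod_{h\le l}(P_h\rho_h)^{P_h/2}.$$

Place any unused sensors at arbitrary new positions.

Given $\rho$, let $l$ be the last block with $\rho_l\le\rho$. If there is none, use the subarray $\{0,1\}$ with $A_l=1$. Adding sensors can only increase $\nu$, so the final array has $b(\rho^{-1/2})\le\rho^{-1/2}/A_l$. Proposition 1 gives $\Delta_{\mathbb D}(\rho)\le2c^{-P}F_{\mathcal A}(\rho)$. ∎

With a single block, Theorem 1 says that the best error at a known SNR is $(P\rho)^{-(P-1)/2}e^{O(P)}$. This is exponentially small in $P$ once $P\rho$ exceeds an absolute constant, in contrast to the bound $8/P^2$ for the nested array.

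The main content of the theorem is that one allocation describes the array at every SNR. Up to a constant factor, a sensor tuned to $\rho_l$ reduces the error by $\sqrt{P_l\rho_l}$ at all SNRs above $\rho_l$, and does not reduce it at lower SNRs.

### 4.2. Gaussian noise

A similar limit holds when the noise is not adversarial. Let $\sin\theta$ be uniform on $[-1,1)$, let $\mathbf n\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ be independent of it, and put $\rho=\alpha^2/(P\sigma^2)$. Let $R_{\mathbb D}(\rho)$ be the infimum of $(\mathbb E\Delta^2)^{1/2}$ over all estimators, which may know $\alpha$ and $\sigma$.

**Theorem 2.** *For every $P$-sensor array there are weights $w_1,w_2,\ldots\ge0$ with $\sum_iw_i\le P-2$ such that, for all $\rho>0$ and all integers $m\ge1$,*

$$\log_2\frac1{R_{\mathbb D}(\rho)}\le\sum_{i\le m}i\,w_i+(m+1)\big(4+15P^2\rho\,4^{-m}\big).\tag{9}$$

*In the other direction, whenever $0<\Gamma<P\rho/4$,*

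$$R_{\mathbb D}(\rho)^2\le\Delta_{\mathbb D}(\rho/\Gamma)^2+(2e^{-\Gamma/2})^P.\tag{10}$$

*Proof.* <u>The weights.</u> The variable $X=\frac12\sin\theta\bmod1$ is uniform on $[0,1)$. Let $\xi_1,\xi_2,\dots$ be its binary digits. Let $Z_i\in\{0,1\}^{P-1}$ collect the $i$th binary digits of the phases $dX\bmod1$, for $d\in\mathbb D\setminus\{0\}$. We write $Z_i^k=(Z_i,\dots,Z_k)$, and similarly for $\xi$.

Because the positions are integers, $Z_i$ is the same function of $(\xi_i,\xi_{i+1},\dots)$ for every $i$. So the process $(\xi_i,Z_i)$ is stationary, and

$$h_i=\mathsf H(Z_1\mid Z_2^i)=\mathsf H(Z_1^i)-\mathsf H(Z_1^{i-1})$$

is nonincreasing, with $h_1\le P-1$. Each phase is uniform, so $\mathsf H(Z_1^m)\ge m$ for all $m$, and hence $\lim h_i\ge1$. Set $w_i=h_i-h_{i+1}$. Then $\sum_iw_i\le P-2$ and

$$\sum_{i\le m}i\,w_i=\mathsf H(Z_1^m)-mh_{m+1}.\tag{11}$$

<u>An entropy inequality.</u> Fix $k\ge0$ and let $u=\mathsf H(\xi_1^k\mid Z_1^m)$. Applying the chain rule from the last digit to the first,

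$$\begin{aligned}\mathsf H(Z_1^m\mid\xi_1^k)&\ge\sum_{i=1}^m\mathsf H(Z_i\mid Z_{i+1}^{i+m},\xi_1^{i+k})\\&=m\,\mathsf H(Z_1\mid Z_2^{m+1},\xi_1^{k+1})\\&\ge m\big(h_{m+1}-\mathsf H(\xi_1^{k+1}\mid Z_2^{m+1})\big)\\&\ge m(h_{m+1}-1-u).\end{aligned}$$

The first line adds conditioning. The second drops $\xi_1^{i-1}$, which is independent of all other variables in the $i$th term, and uses stationarity. The last uses $\mathsf H(\xi_2^{k+1}\mid Z_2^{m+1})=u$.

Since $\mathsf H(Z_1^m)-\mathsf H(Z_1^m\mid\xi_1^k)=k-u$, equation (11) gives

$$k+1\le\sum_{i\le m}i\,w_i+(m+1)(1+u).\tag{12}$$

<u>Bounding $u$.</u> Consider an estimator $\hat X\in[0,1)$ with root-mean-square angular error $R$, and take $k=\lfloor\log_2(1/R)\rfloor$. Let $J$ be a residue of least absolute value of $\lfloor2^kX\rfloor-\lfloor2^k\hat X\rfloor$ modulo $2^k$. Then $|J|\le2^{k-1}\Delta+1$, so $\mathbb EJ^2\le9/4$.

The pair $(J,\mathbf y)$ determines $\xi_1^k$. The maximum-entropy bound for integer variables [13] therefore gives

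$$\mathsf H(\xi_1^k\mid\mathbf y)\le\mathsf H(J)\le\tfrac12\log_2\big(2\pi e(\mathbb EJ^2+\tfrac1{12})\big)<3.$$

The digits $Z_1^m$ determine each entry of $\mathbf a_{\mathbb D}(\theta)$ to within $\pi2^{-m}$. Bounding mutual information by the divergence from a Gaussian centered at the approximated signal,

$$\mathsf I(X;\mathbf y\mid Z_1^m)\le\frac{\alpha^2P\pi^24^{-m}}{\sigma^2\ln2}\le15P^2\rho\,4^{-m}.$$

Now $u\le\mathsf H(\xi_1^k\mid\mathbf y)+\mathsf I(X;\mathbf y\mid Z_1^m)$, so (12) implies (9).

<u>The upper bound.</u> Solve (P1) with $\epsilon^2=\Gamma P\sigma^2$, and output any angle if the minimum rank is not one. Since $\mathbb E\exp(\|\mathbf n\|_2^2/2\sigma^2)=2^P$, the event $\|\mathbf n\|_2>\epsilon$ has probability at most $(2e^{-\Gamma/2})^P$. The error is at most $1$ on this event and at most $\Delta_{\mathbb D}(\rho/\Gamma)$ otherwise. This proves (10). ∎

## 5. The price of an unknown SNR

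Write $s=\frac12\ln(P\rho)$, which is proportional to the per-sensor SNR in dB, and define the error exponent $E_{\mathbb D}(s)=\ln(1/\Delta_{\mathbb D}(\rho))$. The best array tuned to $s$ has exponent $(P-1)s+O(P)$.

For an arbitrary array, put $t_l=\frac12\ln(P\rho_l)\ge0$ in Theorem 1(i). This gives

$$E_{\mathbb D}(s)\le S(s)+s+P\ln C,\qquad S(s)=\sum_{l:\,t_l\le s}P_lt_l.\tag{13}$$

Integrating term by term, every array obeys the sum rule

$$\int_{s_0}^\infty\frac{(E_{\mathbb D}(s)-s)_+}{s^2}\,ds\le P-2+\frac{P\ln C}{s_0},\qquad s_0\ge1.$$

For $P\ge3$, the tuned optimum would make this integral diverge. The next theorem determines how much must be given up over a finite range.

**Theorem 3.** *Fix $\lambda\ge1$.*

*(i) As $P\to\infty$ and $s_0\to\infty$, at any relative rate,*

$$\sup_{|\mathbb D|=P}\ \inf_{s_0\le s\le\lambda s_0}\frac{E_{\mathbb D}(s)}{(P-1)s}\longrightarrow\frac1{1+\ln\lambda}.$$

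*The same holds with $R_{\mathbb D}$ in place of $\Delta_{\mathbb D}$.*

*(ii) Fix $P$ and an integer $g\ge1$. There are $P$-sensor arrays, depending on $\rho_0$, with $\Delta_{\mathbb D}(\rho)\le\rho^{-(g+1)/2+o(1)}$ uniformly on $[\rho_0,\rho_0^\lambda]$ as $\rho_0\to\infty$, if and only if*

$$\lambda\le(1+1/g)^{P-g-2}.$$

*Proof.* <u>Part (i), converse.</u> Put $a=\frac12\ln(8\lambda s_0)$, so that $a\to\infty$ and $a=o(s_0)$. By (13), $E_{\mathbb D}(s)\le S(s)+o(Ps)$, uniformly in $\mathbb D$ and $s\ge s_0$.

For Gaussian noise, apply (9) with $m=\lceil(s+a)/\ln2\rceil$, for which $P\rho4^{-m}\le e^{-2a}$. This gives the same bound for $\ln(1/R_{\mathbb D})$, where $S$ now has weights $w_l$ in place of $P_l$ and thresholds $t_l=((l-1)\ln2-a)_+$.

In either case the weights sum to at most $P$. Writing them as $P_l$,

$$\int_{s_0}^{\lambda s_0}\frac{S(s)}{s^2}\,ds+\frac{S(\lambda s_0)}{\lambda s_0}=\sum_{t_l\le\lambda s_0}\frac{P_lt_l}{\max(t_l,s_0)}\le P.$$

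If $S(s)\ge\kappa Ps$ throughout the range, the left side is at least $\kappa P(\ln\lambda+1)$. Hence $\kappa\le1/(1+\ln\lambda)$.

<u>Part (i), construction.</u> Fix an integer $L\ge1$, and put $q=\lambda^{1/L}$ and $\kappa=1/(1+L(q-1))$. For $0\le l<L$, use thresholds $t_l=q^ls_0-a$ and block sizes

$$P_0=\lfloor\kappa q(P-2)\rfloor,\qquad P_l=\lfloor\kappa(q-1)(P-2)\rfloor\quad(l\ge1),$$

omitting empty blocks. The sizes sum to at most $P-2$. Each nonempty block holds a fraction of the sensors that is bounded below, so $\frac12\ln(P_l\rho_l)=(1-o(1))q^ls_0$.

For $q^ls_0\le s\le q^{l+1}s_0$, Theorem 1(ii) shows that both $E_{\mathbb D}(s)$ and $E_{\mathbb D}(s-a)$ are at least

$$(1-o(1))\,\kappa Ps_0\Big(q+(q-1)\sum_{h=1}^lq^h\Big)=(1-o(1))\,\kappa Pq^{l+1}s_0\ge(\kappa-o(1))Ps.$$

For Gaussian noise, (10) with $\Gamma=e^{2a}$ gives $R_{\mathbb D}^2\le e^{-2E_{\mathbb D}(s-a)}+e^{-2Ps}$, so the same fraction $\kappa$ is attained. Finally, $\kappa\to1/(1+\ln\lambda)$ as $L\to\infty$.

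<u>Part (ii).</u> Factors depending only on $P$ are now negligible. List each threshold of an allocation once per sensor, as $\rho_0^{\tau_1}\le\dots\le\rho_0^{\tau_{P-2}}$, with $\tau_i=\infty$ for unused sensors.

Suppose the arrays exist. Apply Theorem 1(i) and pass to a subsequence along which every $\tau_i$ converges in $[0,\infty]$. The limits satisfy

$$\sum_{i:\,\tau_i\le t}\tau_i\ge gt\qquad\text{for }1\le t\le\lambda.\tag{14}$$

Let $T_i=\tau_1+\dots+\tau_i$, and let $k$ be the number of indices with $\tau_i\le1$. Taking $t=1$ gives $g\le T_k\le k$. If $1<\tau_i\le\lambda$, letting $t\uparrow\tau_i$ gives $T_{i-1}\ge g\tau_i$, so $T_i\le(1+1/g)T_{i-1}$. Taking $t=\lambda$ and using Bernoulli's inequality,

$$g\lambda\le k(1+1/g)^{P-2-k}\le g(1+1/g)^{P-2-g}.$$

Conversely, set $\tau_i=(1+1/g)^{(i-g-1)_+}$ for $i\ge1$. Then $T_i=g\tau_{i+1}$ for $i\ge g$. The first $P-2$ values therefore satisfy (14) whenever $\lambda\le\tau_{P-1}=(1+1/g)^{P-g-2}$. Theorem 1(ii), with blocks of size one, supplies the arrays. ∎

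For a large array at high SNR, uncertainty by a factor of two in dB thus leaves $1/(1+\ln2)\approx59\%$ of the optimal exponent. For a small array, sustaining the error $\rho^{-1+o(1)}$ on $[\rho_0,\rho_0^\lambda]$ takes exactly $3+\lceil\log_2\lambda\rceil$ sensors.

## 6. Numerical example

The table compares three arrays with $P=6$. Its entries are bounds on $\Delta_{\mathbb D}(\rho)$ computed from the results above, not simulations.

| Array | $\rho=2^6$ (18 dB) | $\rho=2^{18}$ (54 dB) | $\rho=2^{34}$ (102 dB) |
|---|---|---|---|
| $\{0,1,2^2,2^4,2^6,2^8\}$ | $\le2^{-10}$ | $\le2^{-16}$ | $\ge2^{-26}$ |
| $\{0,1,2^8,2^{16},2^{24},2^{32}\}$ | $\ge2^{-4}$ | $\le2^{-40}$ | $\le2^{-48}$ |
| $\{0,1,2^2,2^4,2^8,2^{16}\}$ | $\le2^{-6}$ | $\le2^{-24}$ | $\le2^{-32}$ |

The upper bounds use the geometric step of Lemma 2, in which a ratio $Q$ takes effect at $\rho=4Q^2$. The lower bounds use Proposition 1, with $x=2^{-27}$ for the first array and $x=2^{-5}$ for the second.

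The first two arrays are tuned to 18 dB and 54 dB, respectively. The third follows the allocation of Theorem 3(ii) with $g=1$. Its positions grow doubly exponentially, and it guarantees $\Delta_{\mathbb D}(\rho)\le4/\rho$ throughout $[2^6,2^{34}]$.

## 7. Conclusions

For one positive source in bounded noise, we characterized the optimal error-versus-SNR curves of linear arrays of unrestricted aperture, up to a constant factor per sensor. Dividing the sensors among SNR levels is optimal to this accuracy. For large arrays at high SNR, a fixed geometry retains exactly the fraction $1/(1+\ln\lambda)$ of the tuned error exponent, in both bounded and Gaussian noise.

The constant in Theorem 1 is not explicit. The constructions also have exponentially large apertures, so they mark the limits of the ideal far-field model rather than provide practical designs. The exact trade-off at moderate SNR, and its form for several sources, are not addressed here.

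## References

[1] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi, and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494, 2024.

[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[4] Y. T. Lo, "A mathematical theory of antenna arrays with randomly spaced elements," *IEEE Trans. Antennas Propag.*, vol. 12, 1964.

[5] V. A. Vaishampayan and S. I. R. Costa, "Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] M. Taherzadeh and A. K. Khandani, "Robust joint source-channel coding for delay-limited applications," arXiv:0805.4023, 2008.

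[7] J. Ziv, "The behavior of analog communication systems," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[8] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa, "A note on projecting the cubic lattice," *Discrete Comput. Geom.*, vol. 46, 2011.

[10] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

[11] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, 2024.

[12] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," arXiv:2412.15044, 2024.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
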